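\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{enumerate}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\n}{\nabla}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{A short proof of exponential convergence for Langevin dynamics with general kinetic energies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Stoltz and Trstanova that Langevin dynamics with a general kinetic energy~$U$ and friction~$\gamma$ converges in~$L^2$ to the Boltzmann--Gibbs measure at a rate at least proportional to~$\min(\gamma,\gamma^{-1})$. We assume that the energies are smooth, that both marginals of the measure satisfy Poincar\'e inequalities, that the potential satisfies $|\n^2 V| \leq c(1+|\n V|)$, and that $\n U$ is square integrable at equilibrium. These conditions are a subset of the original ones. The proof tests the weak form of the Fokker--Planck equation against a function linear in the momentum, which removes~$U$ from the computation, and integrates the resulting inequality in time. It needs no modified norm and no small parameter. The bound on the rate is explicit, and depends on~$U$ only through the Poincar\'e constant of the momentum distribution.
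\end{abstract}

%------------------------------------------------------------------
\section{Introduction}

Equilibrium properties of a particle system at inverse temperature~$\beta>0$ are averages with respect to the Boltzmann--Gibbs measure
\[
\mu(dq\,dp) = \nu(dq)\,\kappa(dp), \qquad \nu(dq) \propto \rme^{-\beta V(q)}\,dq, \qquad \kappa(dp) \propto \rme^{-\beta U(p)}\,dp.
\]
Here $V$ is the potential energy, $U$ is the kinetic energy, and $(q,p)$ ranges over $\cE = \cD^d \times \R^d$, with $\cD = \R$ or $\cD = \R/\mathbb{Z}$. Such averages are commonly computed along trajectories of the Langevin dynamics
\begin{equation}
\label{eq:Langevin}
\left\{
\begin{aligned}
dq_t & = \n U(p_t)\,dt, \\
dp_t & = -\n V(q_t)\,dt - \gamma \n U(p_t)\,dt + \sqrt{2\gamma\beta^{-1}}\,dW_t,
\end{aligned}
\right.
\end{equation}
driven by a Brownian motion~$W_t$, with friction $\gamma>0$. When only~$\nu$ is of interest, $U$ is a design parameter. It may grow faster than quadratically, or be flat near the origin as in adaptively restrained simulations~\cite{AR12}, in which case the generator~$\cL$ of~\eqref{eq:Langevin} is not hypoelliptic.

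Stoltz and Trstanova~\cite[Theorem~2.3]{ST18} proved a convergence result which covers these situations. They assume Poincar\'e inequalities for $\nu$ and~$\kappa$, growth conditions on~$V$, and integrability conditions on the derivatives of~$U$ up to order three. They obtain constants $C,\lambda>0$ such that, for all $\gamma>0$, $t \geq 0$ and $f \in L^2(\mu)$ with mean~$1$,
\begin{equation}
\label{eq:ST}
\left\| \rme^{t\cL^*} f - \one \right\|_{L^2(\mu)} \leq C \rme^{-\lambda \min(\gamma,\gamma^{-1}) t} \| f - \one \|_{L^2(\mu)}.
\end{equation}
The purpose of this work is to give a simpler proof of~\eqref{eq:ST}. Three families of methods are currently used for $L^2$ estimates of this kind:
\begin{enumerate}[(i)]
\item the modified scalar product of H\'erau~\cite{Herau06} and Dolbeault, Mouhot and Schmeiser~\cite{DMS15}. This is the method of~\cite{ST18}; see also~\cite{BDZ23} for kinetic energies of power type. Its most economical version known to us is that of Fan, Li and Lu~\cite{FLL26}, for quadratic~$U$ and $\n^2 V$ bounded below. One bounds several auxiliary operators, and then tunes a parameter to make a $2\times 2$ matrix positive;
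\item space-time Poincar\'e inequalities~\cite{AAMN24,CLW23}, extended to general kinetic energies in~\cite{BS25,BSWW24}. They rest on an averaging lemma and on the solution of a divergence equation in time and position. In~\cite{BSWW24}, the averaging lemma is proved when $\n U \in L^4(\kappa)$ and $\n^2 U \in L^2(\kappa)$;
\item resolvent estimates. Schur complements give a bound on~$\cL^{-1}$ for even kinetic energies~\cite{BFLS22}. Eberle and L\"orler~\cite{EL26} show that a bound on the inverse generator of two independent copies of a process implies the decay of its semigroup, by way of Wei's quantitative Gearhart--Pr\"uss theorem~\cite{Wei21}.
\end{enumerate}

Our argument is closest to~(i), from which we borrow the idea of pairing a first moment of the solution with the gradient of the solution to an elliptic equation in~$q$. We depart from it in three ways:
\begin{enumerate}[(a)]
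\item the moment is that of the \emph{momentum}~$p$, whereas the construction of~\cite{DMS15,ST18} leads to that of the \emph{velocity}~$\n U(p)$. The Jacobian of $p$ is the identity. The matrix $\int \n^2 U\,d\kappa$, the associated anisotropic elliptic operator and the third derivatives of~$U$, which occupy much of~\cite[Appendix~A]{ST18}, therefore never arise;
\item the generator is used only through its weak form~\eqref{eq:weak}, in which $U$ and $V$ appear only in the measure, and all errors are compared with the full dissipation, as in~(ii). Each error term is then bounded by one Cauchy--Schwarz inequality;
\item the resulting inequality is integrated in time, as in Datko's stability criterion~\cite{Datko70}. This replaces the modified norm, its parameter and the $2 \times 2$ matrix.
\end{enumerate}
The main point is the combination of~(a) and~(b), which we have not found in the literature. For $U(p) = |p|^2/2$, our functional is, up to sign, the unshifted corrector of~\cite{FLL26}. In this case the gain is that (b) and~(c) dispense with the polar decomposition, the Gaussian fourth moments and the tuning step used there. For general~$U$, we also remove all conditions on the second and third derivatives of~$U$, and make explicit the dependence of~$\lambda$ on~$U$, a question raised in~\cite[Remark~A.6]{ST18}.

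Section~\ref{sec:convergence} contains the statement, its proof and a discussion of the rate. Two lemmas of a standard nature, on the definition of the semigroup and on the Poisson equation for~$\nu$, are proved in Appendix~\ref{sec:appendix}. No hypocoercivity result is used without proof.

%------------------------------------------------------------------
\section{Exponential convergence of the Langevin dynamics}
\label{sec:convergence}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and the norm of the real space $L^2(\mu)$, and $L^2_0(\mu)$ for the subspace of functions with mean zero. The same notation applies to functions of $q$ or $p$ alone, and to vectors and matrices, for which $|\cdot|$ is the Euclidean norm of the entries.

\begin{assumption}
\label{ass:UV}
The functions $U$ and $V$ are smooth, $\rme^{-\beta U}$ and $\rme^{-\beta V}$ are integrable, and
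\begin{enumerate}[(i)]
\item there are $K_\nu,K_\kappa>0$ such that, for all $\phi \in H^1(\nu)$ and $\varphi \in H^1(\kappa)$,
\[
K_\nu \left\| \phi - \int \phi\,d\nu \right\| \leq \|\n_q \phi\|, \qquad K_\kappa \left\| \varphi - \int \varphi\,d\kappa \right\| \leq \|\n_p \varphi\|;
\]
\item there is $c>0$ such that $|\n^2 V| \leq c(1+|\n V|)$;
\item $\n U \in L^2(\kappa)$.
\end{enumerate}
\end{assumption}

Each of these conditions is part of~\cite[Assumptions~2.1 and~2.2]{ST18}. The kinetic energy need not be even or convex, and it may be constant on open sets. Condition~(iii) serves only to define the semigroup.

The formal adjoints of the gradients in $L^2(\mu)$ act on vector fields as $\n_q^* = -\mathrm{div}_q + \beta\n V\cdot$ and $\n_p^* = -\mathrm{div}_p + \beta\n U\cdot$. The generator of~\eqref{eq:Langevin} and its formal adjoint are
\begin{equation}
\label{eq:generator}
\begin{aligned}
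\cL & = \n U\cdot\n_q - \n V\cdot\n_p + \gamma\left(-\n U\cdot\n_p + \beta^{-1}\Delta_p\right), \\
\cL^* & = \beta^{-1}\left(\n_q^*\n_p - \n_p^*\n_q - \gamma\n_p^*\n_p\right).
\end{aligned}
\end{equation}
This way of writing $\cL^*$ is classical, see for instance~\cite{Villani09,BSWW24}. As in~\cite{ST18}, the law of the process is described by its density with respect to~$\mu$, which evolves by the Fokker--Planck equation $\partial_t f = \cL^* f$. Let $\sC = C_c^\infty(\cE) + \R\one$ be the space of test functions with the constants added. The next lemma, which is implicit in~\cite{ST18}, gives an unambiguous meaning to $\rme^{t\cL^*}$ and allows us to compute on~$\sC$.

\begin{lemma}
\label{lem:core}
Under Assumption~\ref{ass:UV}, the closure of $(\cL^*,\sC)$ generates a strongly continuous contraction semigroup $\rme^{t\cL^*}$ on $L^2(\mu)$. No other strongly continuous semigroup on $L^2(\mu)$ has a generator which agrees with $\cL^*$ on $C_c^\infty(\cE)$.
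\end{lemma}

\subsection{Decay of the law to equilibrium}

The rate involves one constant besides $K_\nu$ and $K_\kappa$, namely the smallest $C_\nu \geq 0$ such that
\begin{equation}
\label{eq:Cnu}
\forall \phi \in C_c^\infty(\cD^d), \qquad \|\n_q^2\phi\| \leq C_\nu \|\n_q^*\n_q\phi\|.
\end{equation}
It depends only on~$\nu$, and is finite by Lemma~\ref{lem:Poisson} below.

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{ass:UV}, for all $\gamma>0$, $t \geq 0$ and $f \in L^2(\mu)$ with $\int f\,d\mu = 1$,
\begin{equation}
\label{eq:main}
\left\|\rme^{t\cL^*}f - \one\right\| \leq 2\exp\left(-\frac{\gamma t}{6\beta M_\gamma^2}\right)\|f-\one\|, \qquad M_\gamma = \frac{C_\nu+2}{K_\kappa} + \frac{\gamma}{K_\nu}.
\end{equation}
In particular, \eqref{eq:ST} holds with $C=2$ and $\lambda = 1/(6\beta M_1^2)$.
\end{theorem}

\paragraph{Normalization.}
Replacing $(U,V,\beta)$ by $(\beta U,\beta V,1)$ multiplies $\cL^*$ by~$\beta$, and preserves $\mu$ and Assumption~\ref{ass:UV} (with another~$c$). We therefore take $\beta=1$ in all proofs. The measure $\kappa$ has finite second moments: the truncations $\max(-n,\min(n,p_i))$ have variance at most~$K_\kappa^{-2}$, so that $\iint (p_i-p_i')^2\,\kappa(dp)\,\kappa(dp')<+\infty$ by Fatou's lemma. After a translation in~$p$, we may thus assume that $\int p\,d\kappa = 0$.

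Let $(\Pi g)(q) = \int g(q,p)\,\kappa(dp)$. The Poincar\'e inequality for~$\kappa$, applied at fixed~$q$, gives
\begin{equation}
\label{eq:kappa}
\|g-\Pi g\| \leq \frac{\|\n_p g\|}{K_\kappa}, \qquad \|p\cdot Y\| \leq \frac{\|Y\|}{K_\kappa},
\end{equation}
for $g \in \sC$ and for vector fields $Y=Y(q)$ in $L^2(\nu)^d$. These are the only estimates on~$\kappa$ that enter the rate.

\paragraph{The weak form.}
By~\eqref{eq:generator}, for $g \in \sC$ and $\psi \in H^1_{\rm loc}(\cE)$,
\begin{equation}
\label{eq:weak}
\langle \cL^* g,\psi\rangle = \langle \n_p g,\n_q\psi\rangle - \langle \n_q g,\n_p\psi\rangle - \gamma\langle \n_p g,\n_p\psi\rangle,
\end{equation}
all integrands having compact support. The choices $\psi = \one$ and $\psi = g$ show that
\begin{equation}
\label{eq:energy}
\cL^* g \in L^2_0(\mu), \qquad \langle \cL^* g,g\rangle = -\gamma\|\n_p g\|^2.
\end{equation}
The dissipation thus controls $g-\Pi g$. To control $\Pi g$, we look for a function~$\psi$ for which the middle term of~\eqref{eq:weak} equals $-\|\Pi g\|^2$.

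\paragraph{The test function.}
Let $\cG$ be the closure in $L^2(\nu)^d$ of $\{\n_q\phi : \phi \in C_c^\infty(\cD^d)\}$. For $g \in L^2_0(\mu)$, the Poincar\'e inequality for~$\nu$ gives $|\langle g,\phi\rangle| \leq \|g\|\,\|\n_q\phi\|/K_\nu$. By the Riesz representation theorem, there is a unique $Z_g \in \cG$, linear in~$g$, such that
\begin{equation}
\label{eq:Z}
\forall \phi \in C_c^\infty(\cD^d), \qquad \langle Z_g,\n_q\phi\rangle = \langle g,\phi\rangle,
\end{equation}
and its norm is
\begin{equation}
\label{eq:Znorm}
\|Z_g\| = \sup_{\|\n_q\phi\| \leq 1}\langle g,\phi\rangle \leq \frac{\|g\|}{K_\nu}.
\end{equation}
In other words, $Z_g$ is the gradient of the solution~$u$ to the Poisson equation $\n_q^*\n_q u = \Pi g$. Its derivatives are controlled by Bochner's formula (see Appendix~\ref{sec:appendix}).

\begin{lemma}
\label{lem:Poisson}
The constant $C_\nu$ is finite. For all $g \in L^2_0(\mu)$, the field $Z_g$ belongs to $H^1(\nu)^d$ and $\|\n_q Z_g\| \leq C_\nu\|g\|$.
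\end{lemma}

Our test function is $p\cdot Z_g(q)$. We introduce the corresponding functional and its derivative along the evolution:
\[
I(g) = \langle g,p\cdot Z_g\rangle, \qquad J(g) = \langle \cL^* g,p\cdot Z_g\rangle + \langle g,p\cdot Z_{\cL^* g}\rangle.
\]

\begin{proposition}
\label{prop:key}
For all $g \in \sC\cap L^2_0(\mu)$, it holds $J(g) \leq -\|g\|^2 + M_\gamma\|\n_p g\|\,\|g\|$.
\end{proposition}

\begin{proof}
Take first $\psi = p\cdot Z_g$ in~\eqref{eq:weak}. Then $\n_p\psi = Z_g$ and $\partial_{q_i}\psi = p\cdot\partial_{q_i}Z_g$, so that $\|\n_p\psi\| \leq \|g\|/K_\nu$ by~\eqref{eq:Znorm}, and $\|\n_q\psi\| \leq C_\nu\|g\|/K_\kappa$ by~\eqref{eq:kappa} and Lemma~\ref{lem:Poisson}. Since $\Pi g$ is a test function plus a constant, and $g$ has mean zero, \eqref{eq:Z} gives
\[
\langle \n_q g,\n_p\psi\rangle = \langle \n_q\Pi g,Z_g\rangle = \langle g,\Pi g\rangle = \|\Pi g\|^2.
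\]
Therefore,
\begin{equation}
\label{eq:one}
\langle \cL^* g,p\cdot Z_g\rangle \leq -\|\Pi g\|^2 + \left(\frac{C_\nu}{K_\kappa} + \frac{\gamma}{K_\nu}\right)\|\n_p g\|\,\|g\|.
\end{equation}
Take next $\psi = \phi(q)$ in~\eqref{eq:weak}. This gives $\langle \cL^* g,\phi\rangle = \langle \n_p g,\n_q\phi\rangle$, hence $\|Z_{\cL^* g}\| \leq \|\n_p g\|$ by the equality in~\eqref{eq:Znorm}. The two inequalities in~\eqref{eq:kappa} now yield
\begin{equation}
\label{eq:two}
\langle g,p\cdot Z_{\cL^* g}\rangle \leq \frac{\|\n_p g\|\,\|g\|}{K_\kappa}, \qquad \|g\|^2 - \|\Pi g\|^2 = \langle g-\Pi g,g\rangle \leq \frac{\|\n_p g\|\,\|g\|}{K_\kappa}.
\end{equation}
The result is the sum of the three inequalities in~\eqref{eq:one} and~\eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:key}, the inequality $2M_\gamma\|\n_p g\|\,\|g\| \leq \|g\|^2 + M_\gamma^2\|\n_p g\|^2$ and~\eqref{eq:energy} give, for $g \in \sC\cap L^2_0(\mu)$,
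\begin{equation}
\label{eq:differential}
\|g\|^2 \leq -2J(g) - \frac{M_\gamma^2}{\gamma}\langle \cL^* g,g\rangle.
\end{equation}
By~\eqref{eq:kappa}, \eqref{eq:Znorm} and the inequality $(a+b)^2 \geq 4ab$, we also have
\begin{equation}
\label{eq:bounded}
\forall g,h \in L^2_0(\mu), \qquad |\langle h,p\cdot Z_g\rangle| \leq \frac{\|g\|\,\|h\|}{K_\kappa K_\nu} \leq \frac{M_\gamma^2}{8\gamma}\|g\|\,\|h\|.
\end{equation}
All terms of~\eqref{eq:differential} are therefore continuous for the graph norm of~$\cL^*$. Since $\sC$ is a core containing the constants, \eqref{eq:differential} extends to all $g \in D(\cL^*)\cap L^2_0(\mu)$.

Fix such a~$g$ and set $g_t = \rme^{t\cL^*}g$. The semigroup preserves the mean by~\eqref{eq:energy}, so that $g_t \in D(\cL^*)\cap L^2_0(\mu)$. Moreover $\frac{d}{dt}I(g_t) = J(g_t)$ and $\frac{d}{dt}\|g_t\|^2 = 2\langle \cL^* g_t,g_t\rangle \leq 0$. We integrate~\eqref{eq:differential} in time and use~\eqref{eq:bounded}:
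\[
t\|g_t\|^2 \leq \int_0^t\|g_s\|^2\,ds \leq 2I(g) - 2I(g_t) + \frac{M_\gamma^2}{2\gamma}\|g\|^2 \leq \frac{M_\gamma^2}{\gamma}\|g\|^2.
\]
By density, the norm of $\rme^{\tau\cL^*}$ on $L^2_0(\mu)$ is at most $1/2$ for $\tau = 4M_\gamma^2/\gamma$. The norm of $\rme^{t\cL^*}$ on this space is then at most $2^{-\lfloor t/\tau\rfloor} \leq 2^{1-t/\tau}$. This proves~\eqref{eq:main}, because $\rme^{t\cL^*}\one = \one$ and $(\ln 2)/4 > 1/6$. Finally, $M_\gamma \leq M_1\max(1,\gamma)$, so that $\gamma/M_\gamma^2 \geq \min(\gamma,\gamma^{-1})/M_1^2$.
\end{proof}

\subsection{Dependence of the rate on the kinetic energy}

The bound~\eqref{eq:main} is uniform over all kinetic energies satisfying Assumption~\ref{ass:UV} with a given~$K_\kappa$. For adaptively restrained dynamics, it is thus unaffected by the size of the derivatives of~$U$ in the transition between the flat and the quadratic regions. As $\gamma\to+\infty$, the rate in~\eqref{eq:main} is equivalent to $K_\nu^2/(6\beta\gamma)$, which does not involve~$U$ at all. It is largest for $\gamma = (C_\nu+2)K_\nu/K_\kappa$. For convex potentials, only the two Poincar\'e constants remain, with no further dependence on the dimension.

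\begin{corollary}
Suppose that Assumption~\ref{ass:UV} is satisfied, that $\n^2 V \geq 0$, and that $\gamma = 3K_\nu/K_\kappa$. For all $t \geq 0$ and $f \in L^2(\mu)$ with mean~$1$,
\[
\left\|\rme^{t\cL^*}f - \one\right\| \leq 2\exp\left(-\frac{K_\nu K_\kappa}{72\,\beta}\,t\right)\|f-\one\|.
\]
\end{corollary}

\begin{proof}
The identity~\eqref{eq:Bochner} below gives $C_\nu \leq 1$, so that $M_\gamma \leq 6/K_\kappa$ in~\eqref{eq:main}.
\end{proof}

This rate is proportional to the square root of the spectral gap~$K_\nu^2$, which is the scaling obtained for quadratic kinetic energies in~\cite{CLW23,FLL26}.

%------------------------------------------------------------------
\appendix
\section{Proofs of Lemmas~\ref{lem:core} and~\ref{lem:Poisson}}
\label{sec:appendix}

Recall that $\beta=1$. On $\cD^d$ or on~$\cE$, we use cutoffs $\chi_n(x) = \chi(x/n)$, where $x$ stands for the non-periodic variables and $\chi$ is a test function with values in $[0,1]$, equal to~$1$ near the origin. On the torus, $\chi_n = 1$. The first and second derivatives of $\chi_n$ are $\mathrm{O}(1/n)$ uniformly.

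Both proofs rely on a variant of~\cite[Lemma~A.24]{Villani09}, which we derive first. For $u \in C_c^\infty(\cD^d)$, an integration by parts in the cross term gives
\[
0 \leq \|2\n_q u - u\n V\|^2 = 4\|\n_q u\|^2 - \int\left(|\n V|^2 - 2\Delta V\right)u^2\,d\nu.
\]
By Assumption~\ref{ass:UV}(ii), the function $8|\n^2 V| + 2\Delta V - \frac12|\n V|^2$ is bounded above by a constant $k \geq 0$. Hence
\begin{equation}
\label{eq:Hardy}
\int\left(8|\n^2 V| + \frac12|\n V|^2\right)u^2\,d\nu \leq 4\|\n_q u\|^2 + k\|u\|^2.
\end{equation}

The proof of Lemma~\ref{lem:Poisson} is the usual argument by Bochner's formula; see~\cite{DMS15,BFLS22,CLW23} for estimates of the same type.

\begin{proof}[Proof of Lemma~\ref{lem:Poisson}]
Let $\phi \in C_c^\infty(\cD^d)$ and $\rho = \n_q^*\n_q\phi$. Then $\rho$ has mean zero and $Z_\rho = \n_q\phi$, so that $\|\n_q\phi\| \leq \|\rho\|/K_\nu$. We multiply the equality $\partial_{q_i}\rho = \n_q^*\n_q\partial_{q_i}\phi + (\n^2 V\,\n_q\phi)_i$ by $\partial_{q_i}\phi$, integrate and sum over~$i$:
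\begin{equation}
\label{eq:Bochner}
\|\rho\|^2 = \|\n_q^2\phi\|^2 + \langle \n_q\phi,\n^2 V\,\n_q\phi\rangle.
\end{equation}
By~\eqref{eq:Hardy} applied to each $u = \partial_{q_i}\phi$, the last term is at most $\frac12\|\n_q^2\phi\|^2 + \frac k8\|\n_q\phi\|^2$ in absolute value. This proves~\eqref{eq:Cnu} with $C_\nu^2 \leq 2 + k/(4K_\nu^2)$.

Such functions $\rho$ are dense in $L^2_0(\nu)$. Indeed, if $h \in L^2_0(\nu)$ is orthogonal to all of them, then $\n_q^*\n_q h = 0$ in the sense of distributions. This equation is elliptic with smooth coefficients, so $h$ is smooth, and
\[
\|\n_q(\chi_n h)\|^2 = \left\langle \n_q h,\n_q(\chi_n^2 h)\right\rangle + \|h\n_q\chi_n\|^2 = \|h\n_q\chi_n\|^2 \xrightarrow[n\to+\infty]{} 0.
\]
Thus $h$ is constant, hence zero.

Given $g \in L^2_0(\mu)$, choose $\rho_n = \n_q^*\n_q\phi_n$ converging to $\Pi g$. Then $\n_q\phi_n = Z_{\rho_n}$ converges to $Z_{\Pi g} = Z_g$ by~\eqref{eq:Znorm}, and $\n_q^2\phi_n$ is a Cauchy sequence by~\eqref{eq:Cnu}. It follows that $Z_g \in H^1(\nu)^d$ and $\|\n_q Z_g\| \leq C_\nu\|\Pi g\| \leq C_\nu\|g\|$.
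\end{proof}

Domain questions for the standard Langevin dynamics are treated in~\cite{GS14}. Since hypoellipticity is not available here, we use a convexity argument in the manner of Kato~\cite{Kato72} and DiPerna and Lions~\cite{DL89}, together with two classical facts:
\begin{enumerate}[(i)]
\item the Lumer--Phillips theorem~\cite{LP61}: if a densely defined operator $T$ on a Hilbert space satisfies $\langle Tg,g\rangle \leq 0$ on its domain, and $1-T$ has dense range, then the closure of~$T$ generates a strongly continuous contraction semigroup;
\item Friedrichs' lemma (see~\cite[Lemma~II.1]{DL89}): if $X$ is a smooth vector field, $\eta_\delta$ is a standard mollifier and $h \in L^2_{\rm loc}$, then $X(h*\eta_\delta) - (Xh)*\eta_\delta \to 0$ in $L^2_{\rm loc}$ as $\delta\to0$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
Taking $u = \chi_n$ in~\eqref{eq:Hardy} shows that $\n V \in L^2(\nu)$, by Fatou's lemma. Since also $\n U \in L^2(\kappa)$, the cutoffs on~$\cE$ satisfy $\|\cL^*\chi_n\| = \mathrm{O}(1/n)$. In particular, $\cL^*$ has the same closure on $C_c^\infty(\cE)$ as on~$\sC$. The uniqueness statement then follows from the first one, as no generator is a proper extension of another. In view of~\eqref{eq:energy} and~(i), it remains to show that $(1-\cL^*)\sC$ is dense.

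Let $h \in L^2(\mu)$ be orthogonal to this space, so that $\cL h = h$ in the sense of distributions, and set $h_\delta = h*\eta_\delta$. The operator $\cL$ is the sum of a smooth vector field and of $\gamma\Delta_p$, which commutes with convolutions. Therefore $\cL h_\delta\to h$ in $L^2_{\rm loc}$ by~(ii). The function $\Phi(s) = \sqrt{1+s^2}$ is convex, so that $\Phi'(h_\delta)\,\cL h_\delta \leq \cL[\Phi(h_\delta)]$. We integrate this inequality against $\chi_n\,d\mu$, move $\cL$ onto $\chi_n$ on the right-hand side, and let $\delta\to0$. Since $\Phi$ and $\Phi'$ are Lipschitz, we obtain
\[
\int_\cE \frac{h^2}{\sqrt{1+h^2}}\,\chi_n\,d\mu \leq \langle \Phi(h),\cL^*\chi_n\rangle \leq \sqrt{1+\|h\|^2}\;\|\cL^*\chi_n\|.
\]
Letting $n\to+\infty$ gives $h=0$.
\end{proof}

%------------------------------------------------------------------
\end{document}
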